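# A second-moment proof of asymptotic normality for the partially linear time-varying coefficients spatial autoregressive panel data model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tian, Wei and Wu (2024) state two limit theorems for a two-stage estimator in a partially linear spatial autoregressive panel. We show that neither holds as stated, and we prove corrected versions using second moments and summation by parts. For the constant coefficients we obtain their limit law under an extra growth condition, which is automatic when $N$ and $T$ have the same order. For the time-varying coefficients, the first stage changes the limit law. No undersmoothing is required.

## 1. Introduction

Spatial autoregressive (SAR) panel models with varying coefficients have been studied by Sun and Malikov (2018) and Liang *et al.* (2022), among others. For panels without a spatial lag, Sun *et al.* (2009) and Li *et al.* (2011) developed local linear dummy variable estimation. Su and Ullah (2006) and Chen *et al.* (2012) treated profile estimation in partially linear panels.

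Tian, Wei and Wu (2024), hereafter TWW, combined these methods with the instruments of Kelejian and Prucha (1998). Their model is
$$
y_t=\rho(\tau_t)Wy_t+X_{v,t}\beta_v(\tau_t)+X_{c,t}\beta_c+\alpha+\varepsilon_t,\qquad \tau_t=t/T,\quad t=1,\dots,T. \tag{1}
$$
Here $y_t\in\mathbb R^N$, the first column of $X_{v,t}$ is $\mathbf 1$, and the nonrandom effects satisfy $\mathbf 1^\top\alpha=0$. Their Theorems 3.1 and 3.2 assert asymptotic normality of the resulting "2SLS-PLLDV" estimators of $\beta_c$ and $\gamma=(\rho,\beta_v^\top)^\top$ whenever $N,T\to\infty$, $h\to0$ and $Th\to\infty$.

**We do not prove these statements at their printed strength, because they are false.** Read literally, their hypotheses are inconsistent. Under the reading given in Section 3, Section 4 gives counterexamples to both. We prove the full conclusion of Theorem 3.1 under a growth condition that adds nothing when $N\asymp T$, and we prove a corrected Theorem 3.2.

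TWW take their main estimates from three other papers and omit the first-stage residual. Our proof includes that residual, so its gain is in method rather than length. One summation-by-parts inequality replaces sample moments by population moments, simultaneously for all smooth coefficient curves, including estimated ones. It gives both uniform invertibility and the bounds on the nonlinear remainders. We need no exponential inequalities, uniform convergence theorems for kernel estimators, or estimates of $NT\times NT$ smoother matrices.

The general plan of orthogonality plus stochastic equicontinuity is classical (Robinson 1988; Andrews 1994). Related two-step instrumental estimators appear in Cai *et al.* (2006, 2019). The demeaning bias below is of the kind found by Nickell (1981), and the martingale decomposition in Lemma 5 follows Kelejian and Prucha (2001).

Section 2 describes the estimator, Section 3 states the results, Section 4 gives the counterexamples, and Section 5 concludes. The proofs are in the Appendix.

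## 2. The 2SLS-PLLDV estimation

Put $n=NT$, $m=Th$ and $J=I_N-N^{-1}\mathbf 1\mathbf 1^\top$. Write $\rho_t=\rho(t/T)$, and similarly for other functions. For matrices with $N$ rows, let $U\cdot U'=N^{-1}U^\top U'$ and $|U|_N^2=\operatorname{tr}(U\cdot U)$. For sequences of such matrices, let
$$
\langle U,U'\rangle=\frac1T\sum_tU_t\cdot U'_t,\qquad \overline U=\frac1T\sum_tJU_t,\qquad (QU)_t=U_t-\overline U .
$$

For real $t\in[1,T]$, let $u_s=(s-t)/m$ and $k_s=k_s(t)=K(u_s)/\sum_{s'}K(u_{s'})$. Define
$$
[U,U']_t=\sum_sk_s\,U_s\cdot U'_s-\sum_{s,s'}k_sk_{s'}\,U_s\cdot JU'_{s'} .
$$
Up to normalization, this is the bilinear form of TWW's matrix $\mathbf W_h^*$. We call the double sum its *demeaning part*. With $U_s^+=(U_s,u_sU_s)$, the local linear dummy variable coefficient of $Y$ on $U$ is
$$
\Phi^U_tY=(I,0)[U^+,U^+]_t^{-1}[U^+,Y]_t .
$$
This operator reproduces coefficients that are linear in time. It annihilates time-constant vectors whose entries sum to zero.

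### 2.1 Estimation of the spatial lag term

Write $X_t=(X_{v,t},X_{c,t})=(\mathbf 1,X_t^-)$ and $H_t=(X_t,WX_t^-,W^2X_t^-)$. TWW's first-stage model is
$$
w_t:=Wy_t=H_t\eta_t+\psi+e_t,\qquad \mathbf 1^\top\psi=0. \tag{2}
$$
The estimates are $\hat\eta_t=\Phi^H_tw$, $\hat\psi=\overline{w-H\hat\eta}$ and $\hat w_t=H_t\hat\eta_t+\hat\psi$.

### 2.2 Estimation of the regression coefficients

Let $\hat Z=(\hat w,X_v)$, $\hat\Pi_t=\Phi_t^{\hat Z}X_c$ and $\hat V=X_c-\hat Z\hat\Pi$. The estimators are
$$
\hat\beta_c=\langle\hat V,Q\hat V\rangle^{-1}\langle\hat V,Q(y-\hat Z\Phi^{\hat Z}y)\rangle,\qquad
\hat\gamma_t=\Phi_t^{\hat Z}(y-X_c\hat\beta_c).
$$
Set $d=\hat\eta-\eta$, $g=\Phi^{\hat Z}(y-X_c\beta_c)-\gamma$ and $\xi=\varepsilon+\rho e$. Then (1) and (2) give the exact identities
$$
y-X_c\beta_c=\hat Z\gamma+\alpha+\xi-\rho(Hd+\hat\psi-\psi), \tag{3}
$$
$$
\hat\beta_c-\beta_c=\langle\hat V,Q\hat V\rangle^{-1}\big\langle\hat V,Q\{\xi-\rho(Hd+\hat\psi-\psi)-\hat Zg\}\big\rangle, \tag{4}
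$$
$$
\hat\gamma_t-\gamma_t=g_t-\hat\Pi_t(\hat\beta_c-\beta_c). \tag{5}
$$
TWW's equation (9) is (3) with the term $\rho(w-\hat w)$ left out.

## 3. Asymptotic properties

Let $\mu_2=\int u^2K(u)\,du$ and $\nu_0=\int K^2$. A family of matrices is *UB* if its absolute row and column sums are uniformly bounded. The matrix $W$ and the vector $\alpha$ depend only on $N$. For each $N$ considered, the conditions on the model are imposed for every $T$.

**Assumption 1.** $K$ is a symmetric Lipschitz probability density that vanishes outside $[-1,1]$.

**Assumption 2.**

(i) The rows of $X^-_t$, as processes in $t$, are independent copies of one centred stationary process. It has finite moments of order $4+2\delta$ and strong mixing coefficients $O(k^{-a_0})$, where $\delta>0$ and $a_0>(2+\delta)/\delta$.

(ii) Model (2) holds with $\eta\in C^2[0,1]$, nonrandom $\psi$, $Ee_t=0$ and $E(H_t\cdot e_t)=0$. The eigenvalues of $\Sigma_H=E(H_t\cdot H_t)$ are bounded away from zero.

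(iii) Let $Z_t=(H_t\eta_t+\psi,X_{v,t})$. The second moments $\Sigma_Z,\Sigma_{Zc},\Sigma_c$ of the $i$th row of $(Z_t,X_{c,t})$ do not depend on $i,t,N,T$. The lag-$k$ moments converge, uniformly in $i,t$, to $C_Z(k),C_{Zc}(k),C_{cZ}(k),C_c(k)$. Both $\Sigma_Z$ and $\Sigma=\Sigma_c-\Sigma_{Zc}^\top\Pi$ are positive definite, where $\Pi=\Sigma_Z^{-1}\Sigma_{Zc}$.

**Assumption 3.** The error processes are independent copies of one centred stationary process, and are independent of the covariates. This process has finite moments of order $2+\delta$, the same mixing rate, and autocovariances $c_\varepsilon(k)$.

**Assumption 4.** $\gamma\in C^2[0,1]$.

**Assumption 5.** $N,T\to\infty$, $h\to0$ and $Th\to\infty$.

**Assumption 6.** $W$ is nonrandom, and $W$ and $(I-\rho(\tau)W)^{-1}$ are UB, uniformly in $\tau$.

These assumptions differ from TWW's list in three ways.

- TWW centre all of $X_v$, although it contains $\mathbf 1$, and they assign fixed moments to the estimate $\hat Z$. We exempt the intercept and place the moment conditions on the population counterpart $Z$.
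- We spell out conditions they leave unstated: $K\ge0$, the instrument conditions in 2(ii), and the bound on the inverse in Assumption 6.
- We drop their positivity conditions on lagged and cross moments.

The additional growth condition is
$$
NTh^2\to\infty,\qquad \sqrt{N/T}\,\Big(h+\frac1{Th}\Big)\to0. \tag{R}
$$
Assumption 5 implies the first part if $T=O(N)$, and the second if $N=O(T)$.

**Theorem 3.1.** *Under Assumptions 1–6 and (R), the estimators exist with probability tending to one, and*
$$
\sqrt{NT}(\hat\beta_c-\beta_c)\xrightarrow{d}N(0,\Sigma^{-1}\Omega_\varepsilon\Sigma^{-1}),
$$
*where* $\Omega_\varepsilon=\sum_{k\in\mathbb Z}c_\varepsilon(k)\{C_c(k)-C_{cZ}(k)\Pi-\Pi^\top C_{Zc}(k)+\Pi^\top C_Z(k)\Pi\}$.

Define $A(\tau)$ by $H_tA(\tau)=(H_t\eta(\tau),X_{v,t})$. Fix $\tau_0\in(0,1)$, take $u_s=(s-T\tau_0)/m$, and put
$$
b^*=\tfrac12\mu_2\{\gamma''-\rho\,\Sigma_Z^{-1}A^\top\Sigma_H\eta''\}(\tau_0),
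$$
$$
S=\sqrt{N/m}\sum_sZ_s\cdot\{K(u_s)\varepsilon_s+\rho(\tau_0)(K-K*K)(u_s)\,e_s\}.
$$

**Theorem 3.2.** *Under the same conditions, $\operatorname{Var}S$ is bounded. Along any sequence on which $\operatorname{Var}S\to\Omega^*$,*
$$
\sqrt{NTh}\,\{\hat\gamma(\tau_0)-\gamma(\tau_0)-b^*h^2+o_p(h^2)\}\xrightarrow{d}N(0,\Sigma_Z^{-1}\Omega^*\Sigma_Z^{-1}).
$$
*If $\rho(\tau_0)=0$, then $b^*=\frac12\mu_2\gamma''(\tau_0)$ and $\operatorname{Var}S\to\nu_0\sum_kc_\varepsilon(k)C_Z(k)$, as stated by TWW.*

**Remark.** TWW's appendix in effect treats the first regressor as one more exogenous covariate. That case is $H=(Z,X_c)$ and $e=0$, with $\eta$ constant, so that $d=0$ and $\hat\psi=0$. Our proof then gives both of their formulas under (R).

## 4. Counterexamples

Let $3\mid N$ and $\alpha=0$, and let $W$ be block diagonal with $3\times3$ cyclic permutation blocks. Let the errors be Gaussian with $c_\varepsilon(k)=2^{-|k|}$. Each example satisfies Assumptions 1–6 and has positive definite $C_Z(k)$ and $C_c(k)$.

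**Example 1 (the variance in TWW's Theorem 3.2 is wrong).** Take $\rho\equiv\frac12$, $X_v=\mathbf 1$, $\beta_v=0$ and $\beta_c=1$. Let $X_c=x$ be a single Gaussian covariate with autocovariances $2^{-|k|}$. Then
$$
G=W(I-\rho W)^{-1}=(2I+8W+4W^2)/7 .
$$
Thus (2) holds with constant $\eta$ and $e=G\varepsilon$. Also $Z=(Gx,\mathbf 1)$, $\Sigma_Z=\operatorname{diag}(12/7,1)$ and $\Sigma=20/21$.

Take $N=T$ and $h=T^{-1/2}$. Since $\mathbf 1^\top G=2\cdot\mathbf 1^\top$, Theorem 3.2 gives the intercept estimator the asymptotic variance $3\int(2K-K*K)^2$. This involves the twicing kernel (see Newey *et al.* 2004). TWW's value is $3\int K^2$, which is strictly smaller because $\|K*K\|_2<\|K\|_2$ by Plancherel's theorem.

**Example 2 (TWW's Theorem 3.1 fails if $N$ and $Th$ grow too slowly).** In Example 1, let $x$ be the symmetric $\pm1$ Markov chain with the same autocovariances. Fix $N$ and $m$, and let $T\to\infty$. With probability tending to one, all $x_{is}$ equal $1$ throughout some kernel window, and $[H^+,H^+]$ is singular there. Now let $N=m\to\infty$ slowly enough. Assumption 5 holds, but $\hat\beta_c$ is undefined with probability tending to one.

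**Example 3 (TWW's Theorem 3.1 fails if $N$ grows too fast).** Let $(x_1,x_2,x_3)$ be Gaussian, each with autocovariances $2^{-|k|}$. Let the only nonzero cross-covariances be $Ex_{1,s}x_{3,s\pm1}=1/8$. The spectral density is rational and positive definite, so this process exists and mixes geometrically. Take
$$
\rho=0,\quad X_v=(\mathbf 1,x_1,x_2),\quad \beta_v(\tau)=(0,\cos\tau,\sin\tau)^\top,\quad X_c=x_3,\quad\beta_c=0 .
$$
Then $e=W\varepsilon$, $\Sigma_Z=I$, $\Pi=0$ and $\Sigma=1$.

Fix a large $T$, put $h=T^{-1/2}$, and let $N\to\infty$. All sample moments converge by the law of large numbers. The four groups $\mathbf 1$, $(X^-,\varepsilon)$, $W(X^-,\varepsilon)$ and $W^2X^-$ become mutually orthogonal at all lags. The limiting local Gram matrices are invertible: their demeaning parts are small, and the limit of $|\hat w_t-H_t\eta_t|_N$ is $O(h^2+T^{-1/2})$.

In the limit $\hat w$ lies in the third group, so it and the intercept drop out of the second stage. The remaining components of $\hat\Pi_t$ and $g_t$ have limits $\Pi_t^\circ=O(1/m)$ and $g_t^\circ=O(h^2)$. Only the demeaning part contributes to $\Pi_t^\circ$. Uniformly for $m+1\le t\le T-m$, as $T\to\infty$,
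$$
\Pi_t^\circ=-\frac{\nu_0}{4m}\{(1,0)^\top+o(1)\},\qquad
g_t^\circ=-\frac{\mu_2h^2}2\{(\cos\tau_t,\sin\tau_t)^\top+o(1)\}.
$$
The numerator of (4) converges to $T^{-1}\sum_t\Pi_t^{\circ\top}g_t^\circ+O(h^2/T)$, and the denominator to $1+o(1)$. Hence
$$
\operatorname*{plim}_{N\to\infty}\hat\beta_c=\Big(\frac{\nu_0\mu_2\sin1}8+o(1)\Big)\frac hT\ne0 .
$$
If $N=N(T)$ grows fast enough, then $\sqrt{NT}(\hat\beta_c-\beta_c)\to\infty$ in probability. Since $\rho=0$, this failure occurs even when TWW's equation (9) is exact.

## 5. Conclusion

Under (R), the first-stage noise cancels in $\hat\beta_c$ but survives in $\hat\gamma(\tau_0)$. Examples 2 and 3 show that neither part of (R) can simply be deleted. We do not claim that its thresholds are sharp. Lemma 1 below also shows that TWW's constant-moment assumption, which we have kept, is restrictive.

## Appendix. Proof of the main results

Put $r^2=(Nm)^{-1}+(Tm)^{-1}$ and $r_*=r+h^2$. Assumption 5 and (R) give
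$$
rr_*+h/T=o(n^{-1/2}),\quad r_*^2=o(h),\quad (h+1/m)r=o((nh)^{-1/2}),\quad r_*/m=O(r). \tag{A.1}
$$

Davydov's (1968) inequality states that $|\operatorname{Cov}(Y,Y')|\le C\alpha_k^{1-1/p-1/q}\|Y\|_p\|Y'\|_q$ when $1/p+1/q<1$ and $Y,Y'$ are separated by $k$ time steps. Here $\alpha_k$ is the mixing coefficient. In particular, all autocovariances are $O(\theta(k))$, where $\theta(k)=(1+|k|)^{-a_0\delta/(2+\delta)}$ is summable.

Let $\iota=(1,0,\dots,0)$ be a row vector. Put $\pi=\iota\Pi$, $V=X_c-Z\Pi$ and $G_t=W(I-\rho_tW)^{-1}$. Let $\beta_t^-$ be the coefficient of $X_t^-$ in (1).

**Lemma 1.** (i) *We have $\psi=0$ and $e_t=G_t\varepsilon_t+F_tX_t^-\beta_t^-$. The matrices $G_t,F_t$ are UB and Lipschitz in $\tau_t$, and $E(H_s\cdot e_t)=0$ for all $s,t$.*

(ii) *Either $\pi=0$ or $\eta$ is constant. Hence $Z=HA$ and $V=HB$ for a constant matrix $B$, and $B^\top\Sigma_HA(\tau)=0$ for all $\tau$.*

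**Proof.** (i) The number $\eta_1(\tau_t)+\psi_i$ is an entry of $\Sigma_Z$. So $\psi=0$ and $\eta_1$ is constant.

For nonrandom matrices $F,F'$,
$$
E(FX_s^-\cdot F'X_t^-)=N^{-1}\operatorname{tr}(F^\top F')\,E(X_s^-\cdot X_t^-).
$$
Let $F_t$ be the residual of $G_t$ after projection on $I,W,W^2$ in this trace inner product. The projection coefficients are bounded because $\Sigma_H^{-1}$ is bounded. The proposed expression for $e_t$ is then orthogonal in expectation to every $H_s$. It differs from $e_t$ by a nonrandom combination of the columns of $H_t$, so it equals $e_t$. The Lipschitz property follows from $G_s-G_t=(\rho_s-\rho_t)G_sG_t$.

(ii) Fix $N$ and let $\chi(x)=N^{-1}\operatorname{tr}W(I-xW)^{-1}$. The slopes in the population regression of $H\eta$ on $X$ are $\chi(\rho(\tau))\beta^-(\tau)$. By Assumption 2(iii) and continuity, they are constant in $\tau$.

If $\chi(\rho)\beta_c=0$, the residual of $X_c$ on $X_v$ is already orthogonal to $H\eta$, so $\pi=0$. Otherwise $\chi(\rho(\tau))$ is a nonzero constant. Since $\chi$ is rational and $\chi(0)=0$, the continuous function $\rho$ is constant. Then $\beta^-$ is constant, and so is $\eta$. The last assertion is $E(V_t\cdot Z_t)=0$. ∎

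Let $\Xi=(H,e,\varepsilon)$. Define the *population value* of $H_s\cdot H_s$ or $H_s\cdot JH_t$ to be its expectation. Define that of any product involving $e$, $\varepsilon$ or $\hat\psi$ to be zero. Let $\zeta_s$ and $\zeta_{st}$ be $H_s\cdot\Xi_s$ and $H_s\cdot J\Xi_t$ minus their population values.

**Lemma 2.** *For nonrandom scalars $a_s$,*
$$
E\Big|\sum_sa_sJ\Xi_s\Big|_N^2\le C\sum_sa_s^2,\qquad
E\Big|\sum_sa_s\zeta_s\Big|^2\le\frac CN\sum_sa_s^2 . \tag{A.2}
$$
*As $l\to\infty$, uniformly over intervals $I$ and nonrandom $|a_{st}|\le1$,*
$$
\Big\|\frac1{|I|\,l}\sum_{s\in I}\sum_{|t-s|\le l}a_{st}\zeta_{st}\Big\|_{L^2}
=o\big((N|I|)^{-1/2}\big)+O\big((Nl)^{-1}\big). \tag{A.3}
$$

**Proof.** By Lemma 1, each nonconstant column of $\Xi_s$ is a finite sum of terms $F\omega_s$. Here $F$ is UB, possibly depending on $s$, and $\omega$ is a column of $(X^-,\varepsilon)$. Independence of the rows and summability of $\theta$ give the first bound in (A.2). They also give the second for the constant column of $H$. That column contributes nothing to $\zeta_{st}$.

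The other entries are sums of forms $N^{-1}\omega_s^\top F\omega'_t$, with $\omega$ a covariate. Independence of the rows gives
$$
\begin{aligned}
\operatorname{Cov}(\omega_s^\top F\omega'_t,\omega_{s'}^\top F'\omega'_{t'})
={}&\operatorname{tr}(F^\top F')\,E\omega_{1s}\omega_{1s'}\,E\omega'_{1t}\omega'_{1t'}
+\operatorname{tr}(FF')\,E\omega_{1s}\omega'_{1t'}\,E\omega'_{1t}\omega_{1s'}\\
&+\sum_iF_{ii}F'_{ii}\operatorname{cum}(\omega_{1s},\omega'_{1t},\omega_{1s'},\omega'_{1t'}).
\end{aligned}
$$
The cumulant vanishes if $\omega'=\varepsilon$. Otherwise, split the four times at their largest gap, which is at least a third of their diameter. Davydov's inequality with moments of order $4+2\delta$ bounds the cumulant by $C\theta(\text{diameter})$. The covariance is therefore at most
$$
CN\|F\|\|F'\|\,\{\theta(|s-s'|\vee|t-t'|)+\theta(|s-t'|\vee|t-s'|)\} \tag{A.4}
$$
in absolute value. Taking $s=t$ and $s'=t'$ proves (A.2).

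For fixed $(s,t)$, at most $C\min(k+1,l)$ pairs with $|s'-t'|\le l$ make either argument of $\theta$ equal to $k$. Dominated convergence gives $\sum_k\min(k+1,l)\theta(k)=o(l)$, which bounds the variance in (A.3). Finally, $I-J$ has rank one, so Lemma 1(i) gives $|E\zeta_{st}|\le C\theta(s-t)/N$. This bounds the mean. ∎

Partition $[1,T]$ into $O(1/h)$ intervals $I_j$ with lengths in $[m,2m]$. A *curve* is an absolutely continuous function of $t$, possibly random or matrix valued, measured by the submultiplicative norms
$$
\|a\|_j=\sup_{I_j}|a|+\Big(m\int_{I_j}|\partial_ta|^2\,dt\Big)^{1/2}.
$$
Let $\|a\|_j^+=\max_{|j'-j|\le1}\|a\|_{j'}$. We use three order symbols for curves.

- $a=O(c)$ means that $a$ is nonrandom and $\max_j\|a\|_j\le Cc$.
- $a=\mathcal O(c)$ means that, with probability tending to one, $\|a\|_j\le MR_j$ for all $j$, where $M=O_p(1)$ and $\max_jER_j^2\le c^2$.
- $a=\mathcal O_1(c)$ means the same with $\max_jER_j\le c$.

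By Cauchy–Schwarz, $\mathcal O(c)\mathcal O(c')=\mathcal O_1(cc')$. The time average of an $\mathcal O_1(c)$ curve is $O_p(c)$, as is its value at any nonrandom point. Since $\max_jR_j^2\le\sum_jR_j^2$ and $r_*^2=o(h)$,
$$
a=\mathcal O(r_*)\quad\Longrightarrow\quad\max_j\|a\|_j=o_p(1). \tag{A.5}
$$

Write $[\ ,\ ]^\circ$ for the local form with all moments replaced by their population values. Coefficient curves are left unchanged, even when random. The next lemma is the main step.

**Lemma 3.** (i) *If $a=\mathcal O(c)$, then $T^{-1}\sum_ta_t\zeta_t=O_p(rc)$ and $|\overline{\Xi a}|_N=O_p(m^{-1/2}c)$.*

(ii) *Let $U$ be a column of $H$ and $U'$ a column of $\Xi$. If $|\hat\psi|_N=O_p(T^{-1/2})$, either may also be $\hat\psi$. There are $M=O_p(1)$ and $R_j$ with $ER_j^2\le r^2$ such that, simultaneously for all curves $a,b$,*
$$
\big\|[Ua,U'b]-[Ua,U'b]^\circ\big\|_j\le MR_j\|a\|_j^+\|b\|_j^+ .
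$$
*The form $[Ua,U'b]^\circ$ obeys the same bound with $C$ in place of $MR_j$, and its demeaning part obeys it with $C/m$. Each argument may also carry a given nonrandom weight $c_s(t)$ satisfying $|c_s|+m|\partial_tc_s|\le C$ for $|s-t|\le m$.*

**Proof.** Let $\lambda$ be the measure $m^{-1}dx$ on $I_j$ plus a unit mass at its right endpoint. Put $\dot a=-m\,\partial_ta$ in the interior and $\dot a=a$ at that endpoint. For vectors $v_s$, let $P(x)=\sum_{s\in I_j,\,s\le x}v_s$. Summation by parts and Cauchy–Schwarz give
$$
\Big|\sum_{s\in I_j}a_sv_s\Big|=\Big|\int\dot aP\,d\lambda\Big|\le\|a\|_j\Big(\int|P|^2d\lambda\Big)^{1/2}. \tag{A.6}
$$
The last factor does not involve $a$, and $\lambda$ has mass at most $3$.

Let $c_s,c'_s$ be bounded and nonrandom. By (A.2), the last factor has $L^2$ norm $O(r)$ for $v_s=c_s\zeta_s/m$. It has $L^2$ norm $O(m^{-1/2})$ for $v_s=c_sJ\Xi_s/m$, measured in $|\cdot|_N$. Summing over $j$ proves (i).

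For (ii), apply (A.6) in both indices to $c_sc'_{s'}\zeta_{ss'}/m^2$, on two intervals at most two steps apart. By (A.3), the resulting factor again has $L^2$ norm $O(r)$. Since $J\hat\psi=\hat\psi$, Cauchy–Schwarz bounds the sums containing one $\hat\psi$ at the rate $T^{-1/2}m^{-1/2}\le r$. Those containing two have rate $1/T\le r$.

These bounds control the difference at each fixed $t$, because $mk_s(t)$ is bounded. They also control $m$ times its derivative at almost every $t$, because $m^2\partial_tk_s(t)$ is bounded. Integrate the squared derivative bound over $I_j$, and use the value at one point to control the supremum. This proves the displayed inequality.

The bounds on the population form follow from $|E(H_s\cdot JH_t)|\le C\theta(s-t)$. ∎

Let $\Lambda_t=\sum_sk_s(1,u_s)^\top(1,u_s)$. It is uniformly positive definite, since every window contains at least half of the support of $K$. For $U=H$ or $Z$, Lemma 3 gives
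$$
L^U:=(I,0)\{[U^+,U^+]^\circ\}^{-1}=(1,0)\Lambda^{-1}\otimes\Sigma_U^{-1}+O(1/m).
$$
At distance more than $m$ from the endpoints, $L_t^U=(\Sigma_U^{-1},0)+O(1/m)$.

Let $\Delta_s^\eta(t)=\eta_s-\eta_t-hu_s\eta'(t/T)$, and define $\Delta^\gamma$ likewise. Both $u_s$ and $h^{-2}\Delta_s$ are admissible weights in Lemma 3. The ordinary local linear bias is
$$
d_t^\circ=\sum_sk_s(1,0)\Lambda_t^{-1}(1,u_s)^\top\Delta_s^\eta=O(h^2).
$$
By Lemma 1(ii),
$$
d^\circ\pi=0,\qquad B^\top\Sigma_Hd^\circ=0. \tag{A.7}
$$
These identities are the reason that no undersmoothing is needed.

**Lemma 4.** *With probability tending to one, all local Gram matrices are invertible. Put $\kappa=m^{-1/2}r_*=o(T^{-1/2})$. Then*
$$
d=d^\circ+\mathcal O(r),\quad |\hat\psi-\overline e|_N=O_p(\kappa),\quad
\hat\Pi=\Pi+O(1/m)+\mathcal O(r),\quad g=\mathcal O(r_*),
$$
*and*
$$
d=d^\circ+L^H[H^+,e]+\mathcal O_1(rr_*+h/T), \tag{A.8}
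$$
$$
g=L^Z\big\{[Z^+,Z\Delta^\gamma-\rho Hd]^\circ+[(Z+\hat\psi\iota)^+,\xi]\big\}+\mathcal O_1(r_*^2+hr). \tag{A.9}
$$

**Proof.** Lemma 3, (A.5) and a Neumann series give $(I,0)[H^+,H^+]^{-1}=L^H+\mathcal O(r)$. Thus
$$
d=(L^H+\mathcal O(r))\big\{[H^+,H\Delta^\eta]^\circ+\mathcal O(rh^2)+[H^+,e]\big\}.
$$
Here $[H^+,e]=\mathcal O(r)$ and $L^H[H^+,H\Delta^\eta]^\circ=d^\circ+O(h^2/m)$, where $h^2/m=h/T\le r$. This proves both claims about $d$.

Since $\hat\psi=\overline e-\overline{Hd}$, Lemma 3(i) gives the claim about $\hat\psi$. With (A.2) it also gives $|\hat\psi|_N=O_p(T^{-1/2})$.

Now $\hat Z=H\hat A+\hat\psi\iota$, where $\hat A=A+d\iota$. The same argument yields $(I,0)[\hat Z^+,\hat Z^+]^{-1}=L^Z+\mathcal O(r_*)$. We have $\hat\Pi-\Pi=\Phi^{\hat Z}(V-Hd\pi)$. By Lemma 3, (A.7) and $r_*/m=O(r)$,
$$
[\hat Z^+,V-Hd\pi]=[Z^+,V]^\circ+\mathcal O(r).
$$
Only the demeaning part of $[Z^+,V]^\circ$ is nonzero, so it is $O(1/m)$. This proves the claim about $\hat\Pi$.

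Finally, (3) gives $g=\Phi^{\hat Z}(\hat Z\Delta^\gamma-\rho Hd+\xi-\rho\hat\psi)$. The form annihilates $\hat\psi$, so $\rho_s\hat\psi$ may be replaced by $(\rho_s-\rho_t)\hat\psi$, which contributes $\mathcal O(hr)$. Applying Lemma 3 to the other terms gives $g=\mathcal O(r_*)$ and (A.9). ∎

**Lemma 5.** *Let $l\to\infty$, and let $I$ be an interval of length $O(l)$. Let $Y$ be a sum of a fixed number of terms*
$$
(Nl)^{-1/2}\sum_{s\in I}a_s(\omega_s^\top F\omega'_s-E\,\omega_s^\top F\omega'_s).
$$
*Here $F$ is nonrandom, UB and free of $s$; $\omega$ is a column of $X$; $\omega'$ is a column of $(X^-,\varepsilon)$; and the nonrandom weights have bounded supremum and total variation. If $\operatorname{Var}Y\to\sigma^2$, then $Y\xrightarrow{d}N(0,\sigma^2)$.*

**Proof.** We use three classical results.

- *Ibragimov (1962).* For a centred stationary sequence with $2+\delta$ moments and $\sum_k\alpha_k^{\delta/(2+\delta)}<\infty$, the normalized partial sums $P_k/\sqrt k$ converge in law to a possibly degenerate normal variable. Their variances converge to its variance. Consequently $\{P_k^2/k\}$ is uniformly integrable.
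- *Efron–Stein (Steele 1986).* For a function $f$ of independent variables, $\operatorname{Var}f\le\frac12\sum_kE(f-f^{(k)})^2$, where $f^{(k)}$ has the $k$th variable resampled.
- *McLeish (1974).* If a martingale difference array satisfies $N^{-1}\sum_iD_i^2\to\sigma^2$ in probability and $N^{-1}E\max_iD_i^2\to0$, then $N^{-1/2}\sum_iD_i\xrightarrow{d}N(0,\sigma^2)$.

If $\omega=\mathbf 1$, replace $F$ by the diagonal matrix of its column sums. Put $U_{ij}=l^{-1/2}\sum_sa_s(\omega_{is}\omega'_{js}-E\omega_{is}\omega'_{js})$. Suppressing the finite sum over terms, we have $Y=N^{-1/2}\sum_iD_i$, where
$$
D_i=F_{ii}U_{ii}+\sum_{j<i}(F_{ij}U_{ij}+F_{ji}U_{ji}).
$$
These are martingale differences when the units are revealed in order.

The sequences $(\omega_{is}\omega'_{js})_s$ have finitely many laws. After centring they satisfy Ibragimov's conditions, because mixing coefficients of independent processes are subadditive. By summation by parts and the UB property, $D_i$ is a linear combination of their normalized partial sums with bounded total absolute weight. By convexity, the $D_i^2$ are uniformly integrable. Hence $N^{-1}E\max_iD_i^2\to0$.

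Fix $M$ and let $f=\sum_i\min(D_i^2,M)$. Resampling unit $k$ changes $f$ in $L^2$ by at most $C_M\{1+\sum_i(|F_{ik}|+|F_{ki}|)\}=O(1)$. Thus $\operatorname{Var}(f/N)=O(1/N)$. Letting $M\to\infty$ and using uniform integrability gives $N^{-1}\sum_iD_i^2\to\sigma^2$ in probability. McLeish's theorem applies. ∎

**Proof of Theorem 3.1.** Put
$$
\hat B=B-d\pi-\hat A(\hat\Pi-\Pi),\quad c=-\iota(\hat\Pi-\Pi),\quad f=\rho d+\hat Ag,\quad c'=\rho+\iota g .
$$
By Lemma 4, (A.1) and (A.7), both $\hat B-B$ and $c$ are $O(1/m)+\mathcal O(r)$. Both $f$ and $c'-\rho$ are $\mathcal O(r_*)$. Since $Q\hat\psi=0$, identity (4) becomes
$$
\hat\beta_c-\beta_c=\langle P,QP\rangle^{-1}\langle P,QP'\rangle,\qquad
P=H\hat B+\hat\psi c,\quad P'=\xi-Hf-\hat\psi c' .
$$
By (A.5), $\langle P-V,P-V\rangle=o_p(1)$. So (A.2) gives $\langle P,QP\rangle\to\Sigma$ in probability. We treat the numerator in three steps, writing $\approx$ for equality up to $o_p(n^{-1/2})$.

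*Step 1: the fixed effects.* Exactly,
$$
\langle P,QP'\rangle=\langle H\hat B,\xi-Hf\rangle+\big(\overline{P'c}-\overline{H\hat Bc'}\big)\cdot\hat\psi-\overline P\cdot\overline{P'} .
$$
By (A.2) and Lemmas 3(i) and 4, the quantities
$$
\overline{P'c},\quad\overline{H\hat Bc'},\quad\hat\psi,\quad\overline P,\quad\overline{P'}
$$
are within $O_p(\kappa)$ in $|\cdot|_N$ of, respectively,
$$
0,\quad\overline{\rho V},\quad\overline e,\quad\overline V,\quad\overline\xi-\Big(T^{-1}\sum_t\rho_t\Big)\overline e .
$$
Here we used $T^{-1/2}/m\le\kappa$. The latter quantities are $O_p(T^{-1/2})$, so substituting them costs $O_p(\kappa T^{-1/2})=O_p(rr_*)$. The products that remain have the form $T^{-2}\sum_{s,t}a_{st}\zeta_{st}$ with bounded nonrandom coefficients. They are negligible by (A.3) with $l=T$.

Applying (A.2) and Lemma 3(i) to the first term now gives
$$
\langle P,QP'\rangle\approx\langle V,\xi\rangle-\frac1T\sum_t\hat B_t^\top\Sigma_Hf_t . \tag{A.10}
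$$

*Step 2: replacing $\hat B$ by $B$.* Average (A.8) and (A.9) against bounded nonrandom weights $a_t$, and interchange the sums.

- The first parts of $[H^+,e]$ and $[Z^+,\xi]$ contribute $O_p(n^{-1/2})$, by (A.2).
- Their demeaning parts contribute $o_p(n^{-1/2})$, by (A.3) with $l=2m$.
- The terms with $\hat\psi$ have the form $\hat\psi\cdot\overline{\xi b}$ with $b$ bounded and nonrandom. They are $O_p(1/T)$.
- The term of (A.9) containing $d$ is again an average of $d$ with bounded nonrandom weights.

Since $f=\rho d+Ag+\mathcal O_1(r_*^2)$, it follows that
$$
T^{-1}\sum_ta_tf_t=O_p(n^{-1/2}+h^2+1/T).
$$
The nonrandom part of $\hat B-B$ contributes $1/m$ times this amount to (A.10). Its random part contributes $O_p(rr_*)$. Both are negligible by (A.1).

*Step 3: the cancellation.* Lemma 1(ii), (A.7) and (A.8) give
$$
B^\top\Sigma_Hf=(\rho+\iota g)B^\top\Sigma_H(d-d^\circ)=\rho B^\top\Sigma_HL^H[H^+,e]+\mathcal O_1(rr_*+h/T).
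$$
Average over $t$ and discard the demeaning part as in Step 2. The coefficient of $T^{-1}H_s\cdot e_s$ is bounded and nonrandom. Apart from $O(m)=o(T)$ boundary indices, it equals $\rho_sB^\top+o(1)$ uniformly. By (A.2), the average is $\approx\langle V,\rho e\rangle$. Therefore
$$
\langle P,QP'\rangle\approx\langle V,\xi\rangle-\langle V,\rho e\rangle=\langle V,\varepsilon\rangle .
$$

By dominated convergence,
$$
\operatorname{Var}\big(\sqrt n\langle V,\varepsilon\rangle\big)=T^{-1}\sum_{s,t}c_\varepsilon(t-s)E(V_s\cdot V_t)\to\Omega_\varepsilon .
$$
Since $V=HB$, Lemma 5 with $l=T$ applies to every linear combination of the coordinates. The Cramér–Wold device and Slutsky's theorem complete the proof. ∎

**Proof of Theorem 3.2.** Let $t_0=T\tau_0$. Now let $\approx$ denote equality up to $o_p((nh)^{-1/2}+h^2)$. By (5) and Theorem 3.1, $\hat\gamma(\tau_0)-\gamma(\tau_0)\approx g_{t_0}$.

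Substitute (A.8) into (A.9). All windows involved are interior. By (A.1), we may drop the remainders and the population demeaning parts, and replace $L^U$ by $(\Sigma_U^{-1},0)$. The term containing $\hat\psi$ then vanishes, because $[\hat\psi,\xi]=0$. The sample demeaning parts are $o((nh)^{-1/2})$ in $L^2$, uniformly over these windows, by (A.3). Taylor's theorem leaves
$$
g_{t_0}\approx b^*h^2+\Sigma_Z^{-1}\Big\{\sum_sk_s(t_0)\,Z_s\cdot\xi_s-\sum_{s,t}k_t(t_0)k_s(t)\,\rho_tA_t^\top(H_s\cdot e_s)\Big\}.
$$
Riemann summation gives, uniformly in $s$,
$$
m\sum_tk_t(t_0)k_s(t)\rho_tA_t=\rho(\tau_0)(K*K)(u_s)A_s+o(1),
$$
and the left side vanishes for $|s-t_0|>2m$. By (A.2), $\operatorname{Var}S$ is bounded and
$$
g_{t_0}\approx b^*h^2+(nh)^{-1/2}\Sigma_Z^{-1}S .
$$
Freeze $A_s,G_s,F_s,\beta_s^-$ at $\tau_0$. By Lemma 1 and the covariance bounds in the proof of Lemma 2, this changes $S$ by $O(h)$ in $L^2$. Lemma 5 with $l=m$ then gives $S\xrightarrow{d}N(0,\Omega^*)$.

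If $\rho(\tau_0)=0$, then $\operatorname{Var}S=m^{-1}\sum_{s,t}K(u_s)K(u_t)c_\varepsilon(t-s)E(Z_s\cdot Z_t)$. This has the stated limit by dominated convergence. ∎
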